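# THE OPTIMAL BREADTH AND SIZE OF LP-BASED SEARCH TREES FOR THE MULTIPLE-CHOICE CONTINUOUS KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Ibaraki's breadth-$K$ search approximates the multiple-choice continuous knapsack problem within a factor $1+\varepsilon$ by a search tree of breadth about $1/(4\varepsilon)$. We determine how far this can be improved by a search that proves its accuracy through the LP values of its leaves. Variables are assumed to be scaled so that no weight exceeds the capacity. If one variable is branched on at a time, as in breadth-$K$ search, the optimal worst case breadth is $(3-2\sqrt2+o(1))/\varepsilon$. If the variables of a class may be split into two sets, the optimal worst case number of nodes is $2^{(\beta+o(1))/\varepsilon}$, where $\beta=0.369\ldots$ is an explicit constant. The latter bound is independent of the number of variables and is attained by the rule of Beale and Tomlin. Sum-of-squares bounds of degree $o(1/\varepsilon)$ do not reduce $\beta$.

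## 1. Introduction

We consider the *multiple-choice continuous knapsack problem*

(1.1A) $\quad P$: maximize $\sum_{i=1}^n\sum_{j=1}^{m_i}c_{ij}x_{ij}$

(1.1B) $\quad$ subject to $\sum_{i=1}^n\sum_{j=1}^{m_i}a_{ij}x_{ij}\le b$,

(1.1C) $\quad x_{ij}\ge0$ and $\sum_j x_{ij}\le1$ for all $i,j$,

(1.1D) $\quad$ for each $i$, at most one $x_{ij}$ is positive.

The data are nonnegative rationals and $b>0$. We call $i$ a *class*, and $j$ an *option* with *weight* $a_{ij}$ and *profit* $c_{ij}$. Let $N=\sum_i m_i$, and let $z^0$ be the optimal value. A *partial problem* $v$ is $P$ with some variables fixed. Its *LP value* $\bar z_v$ is its optimal value when (1.1D) is dropped.

The problem was introduced in [9], and is also known as the complementarity knapsack problem [3]. Ibaraki [8] proved it NP-complete and proposed breadth-$K$ search, a truncated branch-and-bound method that always branches on the most profitable remaining variable. He showed that its worst case ratio for $K\ge2$ is exactly $\frac12+\frac12\sqrt{(K-1)/K}$. Accuracy $\varepsilon$ thus requires $K\approx1/(4\varepsilon)$, and $K$ is the exponent of $N$ in his time bound. We ask what the best branching rule can achieve.

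Call a search tree an *$\varepsilon$-certificate* if every leaf $v$ satisfies $\bar z_v\le(1+\varepsilon)z^0$. Any search that discards a node only when its LP value is at most $1+\varepsilon$ times the value of a feasible solution produces such a tree. Two kinds of trees are considered.

In a *variable tree*, each internal node selects a variable $x_{ij}$ not yet decided by an earlier branching. It has a *zero child*, where $x_{ij}=0$, and a *positive child*, where all other variables of class $i$ are zero. The *breadth* is one plus the largest number of positive children on a path. In [8] the positive child has $x_{ij}=1$, and a second positive child, which a path may enter only once, leaves $x_{ij}$ continuous. Our results hold under either convention.

In a *set tree*, each internal node partitions the remaining variables of one class into two sets, and each child fixes one of the sets to zero.

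Throughout we assume

(1.2) $\quad 0\le a_{i1}<\dots<a_{im_i}\le b,\qquad 0<c_{i1}<\dots<c_{im_i}.$

Any problem is brought to this form by replacing each option $(a,c)$ having $a>b$ with $(b,cb/a)$, and deleting dominated options. LP values refer to the resulting problem. Note that $c_{ij}\le z^0$.

With $H$ denoting the binary entropy function, let

(1.3) $\quad\displaystyle \alpha=3-2\sqrt2=0.171\ldots,\qquad \beta=\max_{0\le p\le1}\frac{H(p)}{(1+\sqrt p)^2}=0.369\ldots$

The terms $o(1)$ below tend to zero with $\varepsilon$, uniformly over all problems satisfying (1.2).

**Theorem 1.1.** (i) Every $P$ has an $\varepsilon$-certificate that is a variable tree of breadth at most $(\alpha+o(1))/\varepsilon$ with at most $N^{(\alpha+o(1))/\varepsilon}$ leaves.

(ii) For each $\varepsilon\le1/10$, there are problems with arbitrarily large $N$ for which every variable tree that is an $\varepsilon$-certificate has breadth greater than $\alpha/\varepsilon$ and at least $(\varepsilon N)^{\alpha/\varepsilon-1/2}$ leaves.

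**Theorem 1.2.** (i) For every $P$, the branching rule of Beale and Tomlin [1] gives a set tree that is an $\varepsilon$-certificate with at most $2^{(\beta+o(1))/\varepsilon}$ nodes.

(ii) For each sufficiently small $\varepsilon$, there is a problem with all $m_i=2$ for which every set tree that is an $\varepsilon$-certificate has $\Omega(\sqrt\varepsilon\,2^{\beta/\varepsilon})$ leaves.

Ibaraki's rule gives $\varepsilon$-certificates of worst case breadth $(1/4+o(1))/\varepsilon$ (see the remarks in Sections 2 and 7). Hence his constant $1/4$ can be lowered to $3-2\sqrt2$ and no further. The lower bounds concern certificates only. A good solution by itself can be found in time polynomial in $N$ and $1/\varepsilon$ by dynamic programming [11].

Apart from [8], the closest work known to us is that of Encz, Mastrolilli and Vercesi [6], who analyze branch-and-bound as an approximation scheme. Their node bounds for discrete knapsack problems are polynomials whose degree grows with $1/\varepsilon$. Cornuéjols and Dubey [2] compare trees of small breadth with lift-and-project relaxations. We know of no earlier determination of either constant in (1.3).

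Our examples adapt Jeroslow's use of identical items [10]. Counting nodes by means of reduced costs appears, for random problems, in Dey, Dubey and Molinaro [4]. The main new step is the exchange argument of Section 5, which shows that a large tree can arise only where the problem resembles these examples. Sections 2–4 prepare for it, Section 6 derives the upper bounds, and Section 7 proves the lower bounds.

## 2. LP Relaxation and the Beale–Tomlin Tree

Give every class an *empty option* $0$, with $a_{i0}=c_{i0}=0$ and $x_{i0}=1-\sum_{j\ge1}x_{ij}$. In Sections 2–5, a partial problem $v$ restricts each class $i$ to an interval $J_i(v)$ of nonempty options, together with the empty option.

Fix a basic optimal LP solution of $v$ and an optimal multiplier $\lambda_v\ge0$ of (1.1B). Every option used by the solution maximizes $c_{ij}-\lambda_va_{ij}$ over $J_i(v)\cup\{0\}$, and

(2.1) $\quad \bar z_v=\lambda_vb+\sum_i\max\{c_{ij}-\lambda_va_{ij}\mid j\in J_i(v)\cup\{0\}\}.$

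Suppose $\bar z_v>z^0$, so that the solution violates (1.1D). A basis has $n+1$ variables. Therefore (1.1B) is tight, exactly one class $i=i(v)$ mixes two nonempty options $l<h$, and every other class *takes* a single option, possibly empty, at value 1. We have $\lambda_v=(c_{ih}-c_{il})/(a_{ih}-a_{il})>0$. Deleting class $i(v)$ leaves a feasible solution, so

(2.2) $\quad \lambda_vb\le\bar z_v\le2z^0.$

The weight $w_v\in(a_{il},a_{ih})$ used by class $i(v)$ is called the *split point*. The rule of [1], with (1.1B) as the reference row, is as follows.

**Algorithm TREE$(P,t)$**, for a threshold $t\ge z^0$.

T1. Start with the single node $P$.

T2. If every leaf $v$ has $\bar z_v\le t$, halt. Otherwise select a leaf $v$ with $\bar z_v>t$.

T3. Give $v$ two children. The *lower* child keeps the options of $J_{i(v)}(v)$ with weight at most $w_v$, and the *upper* child keeps the others. Return to T2. □

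Let $T_\varepsilon$ be the tree obtained for $t=(1+\varepsilon)z^0$. It is an $\varepsilon$-certificate.

Let $f_i(w)$ be the largest profit that a single variable of class $i$ can earn in $P$ with weight at most $w$. The *rounding loss* at $v$ is

$$g_v=c_{il}+\lambda_v(w_v-a_{il})-f_i(w_v),\qquad i=i(v).$$

Replacing the mixture with the best single variable gives a feasible solution of $P$. Hence $g_v\ge\bar z_v-z^0$.

**Lemma 2.1.** If $g_v>G$, then

(a) $c_{il}-\lambda_va_{il}=c_{ih}-\lambda_va_{ih}>G$,

(b) $\lambda_v(w_v-a_{il})>G$,

(c) $c_{ih}>f_i(w_v)+G$.

Proof: Part (a) follows from $f_i(w_v)\ge c_{ih}w_v/a_{ih}\ge\lambda_vw_v$, and (b) from $f_i(w_v)\ge c_{il}$. Part (c) holds because the mixture has profit at most $c_{ih}$. □

*Remark.* If $x_{ih}=\theta$ in the mixture, then $f_i(w_v)\ge\max(c_{il},\theta c_{ih})$, which gives $g_v\le\theta(1-\theta)c_{ih}\le c_{ih}/4$. At a feasible node cut off by the breadth limit in [8], at least $K-2$ variables of profit at least $c_{ih}$ are fixed to 1. For $K>2$, breadth-$K$ search therefore gives an $\varepsilon$-certificate with $\varepsilon=1/(4K-8)$.

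## 3. Paths with Large Rounding Losses

In this section $G>0$ is fixed, and $v_1,\dots,v_{t+1}$ ($t\ge1$) is a downward path in $T_\varepsilon$ with $g_{v_k}>G$ for all $k\le t$.

A class that has been split may later take the empty option, so the profit at the end of the path does not bound the number of such classes. We use another node instead. Let $v^*$ be the last node among $v_1,\dots,v_t$ at which the multiplier is smallest.

**Lemma 3.1.** Every class $i\ne i(v^*)$ that is split at one of $v_1,\dots,v_t$ takes at $v^*$ an option $o$ with $c_{io}>G$ and $o\ge\min J_i(v_{t+1})$. In particular, at most $2z^0/G+1$ classes are split at these nodes.

Proof: If $i$ is split on the path before $v^*$, one of the two options mixed at the last such split belongs to $J_i(v^*)$. Otherwise, both options mixed at a later split belong to $J_i(v^*)$. By Lemma 2.1(a) and the minimality of $\lambda_{v^*}$, such an option has $c-\lambda_{v^*}a>G$. The same then holds for $o$. Thus $c_{io}>G$ and $o\in J_i(v^*)$.

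Suppose inductively that $o\ge\min J_i(v_k)$, where $v_k$ comes after $v^*$ and mixes options $l<h$ of class $i$. If $o<h$, then $o\in J_i(v_k)$, and so

$$c_{ih}-c_{io}\ge\lambda_{v_k}(a_{ih}-a_{io})>\lambda_{v^*}(a_{ih}-a_{io}).$$

This contradicts the optimality of $o$ at $v^*$. Hence $o\ge h\ge\min J_i(v_{k+1})$, which completes the induction. The last assertion follows from (2.2). □

Define the *level* of option $j$ of class $i$ by

$$\kappa(j)=\lfloor c_{ij}/G\rfloor+\lfloor 2z^0a_{ij}/(Gb)\rfloor\le3z^0/G.$$

It is nondecreasing in $j$. The *span* of an interval $J$ is $\kappa(\max J)-\kappa(\min J)$. The *$G$-narrow child* of a node is the child in which the split class has the smaller span, with ties broken arbitrarily.

**Lemma 3.2.** Each class is split at most $3z^0/G$ times on the path. At most $1+\log_2(3z^0/G)$ of these splits are followed by the $G$-narrow child.

Proof: Let a split fall between options $j$ and $j+1$. Lemma 2.1(b) and (2.2) give $\kappa(l)<\kappa(j+1)$. Lemma 2.1(c) and $f_i(w_v)\ge c_{ij}$ give $\kappa(j)<\kappa(h)$. Both children therefore have smaller spans than the parent. Their spans sum to at most that of the parent, so the narrow child has at most half of it. □

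## 4. Proper Nodes and Marked Nodes

Scale the profits so that $z^0=Z=1/\varepsilon$. The internal nodes of $T_\varepsilon$ are then those with $\bar z_v>Z+1$, and all of them have $g_v>1$. By Section 3 the depth of $T_\varepsilon$ is $O(Z^2)$. Put

$$M=\lceil Z^{1/7}\rceil,\qquad \delta=M^{-5},\qquad E=M^6,$$

and take $\varepsilon$ small enough that $M\ge8$. Note that $Z/M\le E$ and $E\log^2Z=o(Z)$.

A node with $\bar z_v>Z+M$ is a *top node*. An internal node that is not a top node, but all of whose strict ancestors are, is a *base node*. The following definitions are made separately for the subtree of each base node $v_0$.

Scale the weights and $b$ so that $\lambda_{v_0}=1$. For $j\in J_i(v_0)\cup\{0\}$, define the *reduced cost* $r_{ij}$ by

$$\mu_i=\max\{c_{ij}-a_{ij}\mid j\in J_i(v_0)\cup\{0\}\},\qquad r_{ij}=\mu_i-(c_{ij}-a_{ij})\ge0.$$

Only these options are considered below. By (2.1),

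(4.1) $\quad b+\sum_i\mu_i=\bar z_{v_0}\le Z+M\le2M^7.$

If $x$ satisfies (1.1C) and has weight $A(x)$ and total reduced cost $R(x)=\sum_i\sum_{j\ge0}r_{ij}x_{ij}$, then its profit is

(4.2) $\quad C(x)=\bar z_{v_0}-R(x)+A(x)-b.$

In particular, the LP solution at any internal node of the subtree has $R<M$.

An option, possibly empty, is *regular* if $r_{ij}\le\delta$ and $a_{ij}\le M$. Consequently:

(4.3) At an internal node of the subtree, at most $M/\delta+b/M\le3E$ classes take an irregular option.

**Lemma 4.1.** Let $w$ be a split point of class $i$ in the subtree.

(a) If $a_{ij}\le w$, then $w-a_{ij}>1-r_{ij}$.

(b) If $a_{ij}>w$ and $\mu_i\le1$, then $r_{ij}>1$.

Proof: The mixture has profit at most $\mu_i+w$, so $f_i(w)<\mu_i+w-1$. For (a), use $f_i(w)\ge c_{ij}=\mu_i+a_{ij}-r_{ij}$. For (b), the inequality $f_i(w)\ge c_{ij}w/a_{ij}$ gives

$$(w/a_{ij})(a_{ij}-c_{ij})>1-\mu_i\ge0.$$

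Hence $a_{ij}-c_{ij}>1-\mu_i$, as required. □

An option of class $i$ *survives* at $v$ if, at every split of class $i$ between $v_0$ and $v$, the path went to the side containing its weight. Thus a nonempty option survives exactly when it lies in $J_i(v)$. The empty option survives until the first move to an upper child in its class, although the LP may still use it afterwards.

An internal node $v$ of the subtree is *proper* if regular options of class $i(v)$ survive at both children. In that case $w_v<M$, and $\mu_{i(v)}>1$ by Lemma 4.1(b).

Every other internal node of $T_\varepsilon$ gets one *marked* child:

- At a top node, mark the $M$-narrow child.
- Otherwise, if regular options of the split class survive at exactly one child, mark the other child.
- If they survive at neither child, mark the $1$-narrow child.

**Lemma 4.2.** Every path of $T_\varepsilon$ from the root contains $O(E\log Z)$ marked nodes.

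Proof: Lemmas 3.1 and 3.2 with $G=M$ account for the children of top nodes. Apart from one leaf, it remains to consider a path from a base node $v_0$ to an internal node $v$. By Lemma 3.2 with $G=1$, each class contributes $O(\log Z)$ marked nodes. A class that contributes any has no regular option surviving at $v$. We show that there are $O(E)$ such classes.

Set aside $i(v)$ and the classes counted in (4.3). Each remaining such class takes at $v$ a regular option that does not survive. This must be the empty option. Hence $\mu_i=r_{i0}\le\delta$, and the path moved to an upper child at some split point $w$ of this class.

Apply Lemma 3.1 to the path from $v_0$ to $v$. At $v^*$, all but at most one of these classes take options heavier than their respective points $w$. These options have reduced cost greater than 1 by Lemma 4.1(b). Since $R<M$ at $v^*$, there are at most $M+1$ remaining classes. □

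The split points of class $i$ in the whole subtree of $v_0$ cut its regular options into *blocks*. Two regular options of weights $a<a'$ lie in different blocks if some split point satisfies $a\le w<a'$. If class $i$ has at least two blocks, its *spacing* is the least difference of weight between regular options in different blocks. By Lemma 4.1(a), the spacing lies in $(1/2,M]$. Each move from a proper node discards at least one whole block. Therefore:

(4.4) On any path, a class is split at fewer than $2M$ proper nodes.

## 5. An Exchange Argument

Let $u(v)$ and $d(v)$ count the moves from proper nodes to upper and lower children, respectively, on the path to $v$. We call these *proper upward* and *proper downward* moves.

The next lemma rests on a conflict between two requirements. Widely spaced blocks use much capacity. Closely spaced blocks let us exceed the capacity only slightly, and the excess can then be removed by decreasing continuous variables. This would give a profit above $z^0$ unless the $\mu_i$ are large. Both $b$ and the $\mu_i$ are limited by (4.1).

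**Lemma 5.1.** Let $v$ and $v'$ be internal nodes in the subtree of the same base node. Suppose that $v$ is proper and $u(v),d(v)\ge10E$. Then $U=u(v')$ and $D=d(v)$ satisfy

$$\sqrt U+\sqrt{U+D}\le(1+o(1))\sqrt Z.$$

Proof: Let $W_i$ be the weight used by class $i$ in the LP solution at $v$, so that $\sum_iW_i=b$. Call a class $i\ne i(v)$ *eligible* if it has at least two blocks and $W_i\le M^2$.

*Step 1: Many classes can be moved.* By (4.4), at least $5M^5$ classes have a proper upward move on the path to $v$, and at least $5M^5$ have a proper downward move. From each family remove $i(v)$, the at most $2M^5$ classes with $W_i>M^2$, and the at most $2M$ classes whose option at $v$ has reduced cost greater than $1/2$. At least $2M^5$ classes remain in each family. They are eligible, and their options are nonempty because $r_{i0}=\mu_i>1$.

A remaining class of the first family takes an option above one of its split points, and has a regular option on the other side. By Lemma 4.1(a), it can be *lowered* to a regular option with a decrease of weight in $(1/2,M^2]$. Likewise, a remaining class of the second family can be *raised* to a regular option with an increase in $(1/2,M]$. Here Lemma 4.1(a) is applied to the option that the class currently takes.

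Let $S$ consist of $2M^2$ eligible classes with the smallest spacings, and let $\sigma\in(1/2,M]$ be the largest spacing in $S$. Every eligible class outside $S$ has spacing at least $\sigma$.

For an eligible class $i$, let $\tau_i>1/2$ be the weight of its heaviest regular option. Let $S'$ consist of $2M$ eligible classes outside $S$ for which this option has the smallest ratios of profit to weight.

*Step 2: Crossing the capacity.* Modify the LP solution at $v$ as follows.

1. Give $i(v)$ a regular option. Give each class of $S$ the lighter option of a pair realizing its spacing. Give each class of $S'$ its heaviest regular option. The total weight now differs from $b$ by at most $M+(2M^2+2M)M^2\le3M^4$.
2. Lower or raise classes outside $S\cup S'$, one at a time, until the weight lies in $(b-M^2,b]$. At most $6M^4$ classes are needed, and Step 1 supplies them.
3. Switch the classes of $S$, one at a time, to the heavier options of their pairs. All the switches together would add more than $M^2$, so one of them takes the weight above $b$.

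Let $y^-$ and $y^+$ be the 0-1 vectors immediately before and after that switch. Let $F$ be the set of classes handled in these three operations. Then $|F|\le7M^4$, and all classes in $F$ have regular options. The total reduced cost has therefore grown by at most $7M^4\delta=7/M$. Put $\eta=1-7/M$. From (4.2) and $\bar z_v>Z+1$ we get

(5.1) $\quad C(y^\pm)>Z+\eta+A(y^\pm)-b.$

Since $y^-$ is feasible in $P$, its profit is at most $Z$, so $A(y^-)<b-\eta$. The excess $e=A(y^+)-b$ thus satisfies $0<e<\sigma-\eta$.

Put $\gamma=\eta/(\sigma-\eta)$, and call an option *weak* if $c_{ij}<(1+\gamma)a_{ij}$. We claim that

(5.2) the weak options used by $y^+$ have total weight less than $e$, and hence less than $M$.

Otherwise we could decrease their variables so as to remove weight exactly $e$. The profit would fall by less than $(1+\gamma)e<e+\eta$. By (5.1), the result would be a feasible solution of $P$ with profit greater than $Z$. This proves (5.2).

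The options of $S'$ in $y^+$ have total weight greater than $M$, so one of them is not weak. By the choice of $S'$,

(5.3) $\quad\mu_i\ge\gamma\tau_i$ for every eligible class $i\notin S\cup S'$.

*Step 3: Upward moves use capacity.* Let class $i$ have $u_i\ge1$ proper upward moves on the path to $v'$. Among these classes, disregard $i(v')$, those in $S$, those that are not eligible, and those that take the empty option at $v'$. At most $2M^5+1$ are not eligible, and at most $M$ take the empty option because $\mu_i>1$. By (4.4), the disregarded classes account for $O(E)$ moves.

In each other class, the option taken at $v'$ lies above $u_i$ discarded blocks. Its weight is therefore at least $\sigma(u_i-1)$. If it is regular, it belongs to a further block, and its weight is at least $\sigma u_i$. By (4.3),

(5.4) $\quad b\ge\sigma(U-O(E)).$

*Step 4: A lower bound on the $\mu_i$.* Let class $i\notin F$ have $d_i$ proper downward moves on the path to $v$.

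If $d_i=0$, then $\mu_i\ge\gamma W_i$ unless its option at $v$, which is also its option in $y^+$, is weak.

If $d_i\ge1$, then $W_i<M$, so the class is eligible. Its option at $v$ lies below $d_i$ discarded blocks. Hence $\tau_i\ge W_i+\sigma(d_i-1)$, and $\tau_i\ge W_i+\sigma d_i$ if the option is regular.

The classes in $F$ have total weight at most $7M^6$ at $v$, and account for at most $14M^5$ moves. Summing over $i\notin F$ and using (4.3), (5.2) and (5.3), we obtain

$$\sum_i\mu_i\ge\gamma\bigl(b-O(E)+\sigma(D-O(E))\bigr).$$

By (5.4) and $\sigma>1/2$, this gives

(5.5) $\quad\sum_i\mu_i\ge\gamma\sigma(U+D-O(E)).$

Finally, let $X=\max(0,U-cE)$ and $Y=\max(0,U+D-cE)$ for a sufficiently large absolute constant $c$. Let $\theta=\eta/\sigma\in(0,1)$. By (4.1), (5.4), (5.5) and the Cauchy–Schwarz inequality,

$$Z+M\ge\sigma X+\gamma\sigma Y=\eta\Bigl(\frac X\theta+\frac Y{1-\theta}\Bigr)\ge\eta(\sqrt X+\sqrt Y)^2.$$

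The lemma follows because $\eta\to1$ and $E=o(Z)$. □

## 6. Upper Bounds on Size and Breadth

*Proof of Theorem 1.2(i):* A node of $T_\varepsilon$ is determined by the length of its path from the root, the positions of the marked nodes on that path, and the word formed by its proper upward and downward moves. By Lemma 4.2 and the depth bound, the first two items have $2^{O(E\log^2Z)}=2^{o(Z)}$ possible values.

Let the word have $u$ upward and $d$ downward moves. There are $2^{O(E\log Z)}$ words with $\min(u,d)\le10E$. For any other word that occurs, apply Lemma 5.1 with both $v$ and $v'$ equal to the last proper node that the path leaves. This gives $(\sqrt u+\sqrt{u+d})^2\le(1+o(1))Z$. With $p=u/(u+d)$, the number of words having these counts is at most

$$\binom{u+d}{u}\le2^{(u+d)H(p)}\le2^{\beta(\sqrt u+\sqrt{u+d})^2}\le2^{(\beta+o(1))Z}.$$

There are only $O(Z^4)$ pairs $(u,d)$. □

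For the breadth we use the *rank* of a binary tree [5], also known as its Strahler number. A leaf has rank 0. If the children of a node have different ranks, the node has the larger one. If they have equal ranks, the node is called a *tie* and its rank is one greater.

**Lemma 6.1.** The rank $\rho$ of $T_\varepsilon$ is at most $(\alpha+o(1))Z$.

Proof: Consider walks from the root to a leaf that choose the child of larger rank at every node that is not a tie. Each such walk meets exactly $\rho$ ties. Require also that the marked child be chosen at every tie that is not proper. All these walks agree on the top nodes. By Lemma 4.2, each meets at least $\rho'=\rho-O(E\log Z)$ proper ties.

We may assume $\rho'\ge20E+1$, since otherwise $\rho=o(Z)$. The walks then pass through a common base node. Put $k=\rho'-10E-1$.

Let a first walk go upward at all proper ties. Its last internal node $v'$ has $u(v')\ge k$. Let a second walk go upward at its first $10E$ proper ties and downward at the rest. Its last proper node $v$ has $u(v)\ge10E$ and $d(v)\ge k\ge10E$. Lemma 5.1 gives

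$$(1+\sqrt2)\sqrt k\le(1+o(1))\sqrt Z.$$

Since $(1+\sqrt2)^{-2}=\alpha$, the lemma follows. □

*Proof of Theorem 1.1(i):* We simulate $T_\varepsilon$ by a variable tree. The current partial problem is always kept a restriction of the current node $v$ of $T_\varepsilon$.

Let $v_1,v_2$ be the children of $v$, where the rank of $v_1$ is at most that of $v_2$, and let $i=i(v)$. If an earlier positive child has confined class $i$ to one option, pass directly to the child containing that option. Otherwise, branch successively on the undecided variables in $J_i(v_1)$. In each positive child continue from $v_1$. When all these variables are zero, continue from $v_2$.

Every leaf of the resulting tree restricts a leaf of $T_\varepsilon$, so the tree is an $\varepsilon$-certificate. The rank of $v_1$ is smaller than that of $v$, so a path contains at most $\rho$ positive children. Paths have length at most $N$, and hence there are at most $\sum_{k\le\rho}\binom Nk\le2N^\rho$ leaves when $N\ge2$. The convention of [8] multiplies this bound by at most $\rho+1$. Lemma 6.1 completes the proof, the case $N=1$ being trivial. □

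*Remark.* These trees can be built without knowing $z^0$. Replace each option by its multiples $k/L$ for $1\le k\le L=\lceil\varepsilon^{-2}\rceil$. Apply Lawler's fully polynomial scheme [11], with accuracy $\varepsilon^2$, to the resulting discrete multiple-choice problem. Since $P$ has an optimal solution with at most one fractional variable [9], this gives a feasible value $z\ge(1-\varepsilon^2)^2z^0$. Then TREE$(P,(1+\varepsilon)z)$ builds $T_{\varepsilon'}$ for some $\varepsilon'=\varepsilon-O(\varepsilon^2)$. Both upper bounds therefore hold for trees whose leaves all have LP value at most $(1+\varepsilon)z$.

## 7. Sharpness of the Bounds

Let $1\le u<n$ be integers with

(7.1) $\quad(\sqrt u+\sqrt n)^2<1/\varepsilon.$

The left side is the minimum of $u/\theta+n/(1-\theta)$ over $0<\theta<1$. We can therefore choose a rational $\theta\in(0,1)$ with $u/\theta+n/(1-\theta)<1/\varepsilon$.

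Let $P(n,u)$ have capacity $b=u+\theta$ and $n$ classes. Each class has a *light* option $(a,c)=(0,\theta)$ and a *heavy* option $(1,1)$. Choosing the heavy option in $k$ classes and the light option in the rest gives at best $\min(k,b)+(n-k)\theta$. Hence $z^0=u+(n-u)\theta$.

Both options lie on the line $c=\theta+(1-\theta)a$. An LP solution of weight $b$ that uses no empty option therefore has value

(7.2) $\quad z^*=n\theta+(1-\theta)b=z^0+\theta(1-\theta)>(1+\varepsilon)z^0.$

The inequality holds because $z^0/(\theta(1-\theta))=u/\theta+n/(1-\theta)$.

*Proof of Theorem 1.2(ii):* For each set $S$ of $u$ classes, let $x^S$ be the feasible 0-1 solution that is heavy on $S$ and light elsewhere. Each $x^S$ belongs to some leaf.

Suppose a leaf contains $x^S$ and $x^{S'}$ with $S\ne S'$. A class in $S'\setminus S$ then retains both options. Starting from $x^S$, give this class the heavy option at value $\theta$ and the light option at value $1-\theta$. This is an LP solution of the leaf with value $z^*$, contrary to (7.2).

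There are thus at least $\binom nu$ leaves. Let $p\in(0,1)$ attain the maximum in (1.3). Let $n$ be the largest integer with $n(1+\sqrt p)^2<1/\varepsilon$, and let $u=\lfloor pn\rfloor$. Then (7.1) holds, and Stirling's formula gives $\binom nu=\Omega(\sqrt\varepsilon\,2^{\beta/\varepsilon})$. □

*Proof of Theorem 1.1(ii):* Take $u=\lfloor\alpha/\varepsilon-1/2\rfloor\ge1$ and $n=2u+1$. Condition (7.1) holds because

$$(\sqrt u+\sqrt{2u+1})^2<(1+\sqrt2)^2(u+\tfrac12)\le1/\varepsilon.$$

For any $q\ge1$, replace the two options of each class of $P(n,u)$ with $2q$ distinct rational points on the same line. Of these, $q$ light options have weights in $[0,\tau]$ and $q$ heavy options have weights in $[1-\tau,1]$. A solution using heavy options in $k$ classes has profit at most

$$\min\bigl(k,\,b/(1-\tau)\bigr)+(n-k)(\theta+\tau).$$

For sufficiently small $\tau>0$, the value $z^*$ therefore still exceeds $1+\varepsilon$ times the optimum. We may also assume $u+n\tau<b<(u+1)(1-\tau)$.

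Choose $t_1,\dots,t_n$ independently and uniformly from $\{1,\dots,q\}$, and descend the certificate as follows. At the first $t_i-1$ branchings in class $i$, take the zero child. At the $t_i$-th, take a positive child that permits the value 1.

Consider a node on this path with at most $u$ positive moves so far. Set the variables selected by these moves to 1. Each of the other classes, of which there are at least $u+1$, retains a light and a heavy option. Mixing these options gives total weights ranging from at most $u+n\tau$ to at least $(u+1)(1-\tau)$. The weight $b$ is attained, so the LP value is at least $z^*$ and the node is not a leaf.

Every such path thus has at least $u+1$ positive moves, and the breadth is at least $u+2>\alpha/\varepsilon$. The leaf reached determines at least $u+1$ of the $t_i$, so each leaf is reached with probability at most $q^{-(u+1)}$. There are therefore at least $q^{u+1}$ leaves. Finally, $q=N/(2n)\ge\varepsilon N$ and $u+1>\alpha/\varepsilon-1/2$. □

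*Remark.* On $P(u+1,u)$, the rule of [8] branches on heavy variables first. After $u$ of them are fixed to 1, the LP value is still $z^*$. Condition (7.1) holds whenever $4u+2\le1/\varepsilon$. That rule thus needs breadth $1/(4\varepsilon)-O(1)$ for an $\varepsilon$-certificate.

Much stronger relaxations leave $\beta$ unchanged. Write (1.1D) as the equations $x_{ij}x_{ik}=0$ for $j\ne k$, and bound each partial problem by the sum-of-squares relaxation of degree $2\ell$ of its constraints.

We use Grigoriev's theorem [7] (see also [12, Corollary 3.10]) in the following form. If $s$ is not an integer and $\ell<s<t-\ell$, then the system

$$y_i^2=y_i\quad(1\le i\le t),\qquad \textstyle\sum_iy_i=s$$

has a pseudo-expectation of degree $2\ell$. This is a linear functional on polynomials of degree at most $2\ell$ that maps 1 to 1, is nonnegative on squares, and vanishes on multiples of the equations.

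**Theorem 7.1.** Let $1\le\ell=o(1/\varepsilon)$. For the problem in Theorem 1.2(ii), a set tree whose leaves all have sum-of-squares bound of degree $2\ell$ at most $(1+\varepsilon)z^0$ has at least $2^{(\beta-o(1))/\varepsilon}$ leaves.

Proof: Consider a leaf containing some $x^S$. Let $t$ classes retain both options, and let $k$ of them belong to $S$. The leaf contains exactly $\binom tk$ of the solutions $x^{S'}$.

Suppose $\min(k,t-k)>\ell$, and apply Grigoriev's theorem with $s=k+\theta$. In the $t$ free classes, substitute $y_i$ for the heavy variable and $1-y_i$ for the light one. Elsewhere use the values of $x^S$. Modulo Grigoriev's equations, every variable equals its square, the products $x_{i1}x_{i2}$ vanish, and the capacity and class constraints hold with equality. This gives a feasible pseudo-expectation of value $z^*$, contrary to (7.2).

Each leaf therefore contains at most $\binom n\ell=2^{o(1/\varepsilon)}$ of the $\binom nu$ solutions. □

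## 8. Discussion

Both constants come from the quantity $(\sqrt u+\sqrt n)^2$ in (7.1). Maximizing $\min(u,n-u)$ under that condition gives $\alpha$, and maximizing $\binom nu$ gives $\beta$. The choice $n=u+1$ gives Ibaraki's $1/4$. Lemma 5.1 shows that unequal classes and additional options cannot raise $\alpha$ or $\beta$.

Continuity of the variables is essential to Theorem 1.2(i). For the 0-1 problem with $N$ items of unit weight and profit and capacity $k+1/2$, the argument of Section 7 gives at least $\binom Nk$ leaves whenever $\varepsilon<1/(2k)$.

Our lower bounds cover branchings within a single class. They do not cover branching on sums of variables from different classes, as studied for the 0-1 problem in [13], or the elimination of nodes by symmetry or dominance.
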